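\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\imath}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mr}{\mathbf{R}}
\newcommand{\mmu}{\mathbf{U}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\mpi}{\boldsymbol{\Pi}}
\newcommand{\sz}{\boldsymbol{\sigma}_z}
\newcommand{\LL}{\textup{L}}
\newcommand{\RR}{\textup{R}}
\newcommand{\sv}{\textup{(SV)}}
\DeclareMathOperator{\qsp}{\mathbf{QSP}}
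\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{An expand-and-average guide to the\\ quantum singular value transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two central theorems in Tang and Tian's guide \cite{TT23} to the quantum singular value transformation (QSVT).
First, we show that the lifting of quantum signal processing to QSVT, due to \cite{GSLW18}, follows from expanding the circuit and cancelling each adjacent pair $\mmu\mmu^\dagger$ or $\mmu^\dagger\mmu$. No matrix decomposition or polynomial recurrence is needed.
Second, we prove the bounded approximation theorem of \cite{TT23}, for functions analytic and bounded inside a Bernstein ellipse, by averaging the function over a region of the complex plane against a nonnegative radial polynomial. Positivity gives boundedness, and the mean value property gives accuracy.
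This also lowers the degree from $O(\frac b\delta\log\frac b{\delta\eps})$ to $O(\frac b\delta\log\frac2\eps)$, where $\eps$ is the relative error, $\delta$ is the width of the transition window, and $[-b,b]$ is the interval on which the polynomial is bounded. The new bound is optimal in the worst case, up to a constant, when $b\ge2$, $\delta\le\frac14$ and $\eps\le\frac1{16}$.
\end{abstract}

\tableofcontents

\section{Introduction}

We revisit the two technical steps behind the \emph{quantum singular value transformation} (QSVT) of Gily\'en, Su, Low, and Wiebe \cite{GSLW18}, a common source of quantum algorithms for Hamiltonian simulation, linear systems, and quantum walks. The first step is algebraic: a circuit which evaluates a polynomial on a scalar also evaluates it on the singular values of a block of any unitary. The second is analytic: the function one wants to apply must be replaced by a low-degree polynomial, which has to stay bounded even where it does not have to be accurate.

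Tang and Tian \cite{TT23} simplified the first step with the cosine-sine decomposition and the second with Chebyshev series. Their guide thus has two main results, the lifting theorem \cite[Theorem 10]{TT23} and the bounded approximation theorem \cite[Theorem 21]{TT23}. Our goal is to prove both, at full strength, with less. The first proof uses only matrix multiplication. The second uses the mean value property of analytic functions and two elementary integrals.

\subsection{Our contributions}

\paragraph{QSVT via cancellation.}
In Section~\ref{sec:words}, we prove the lifting theorem (Theorem~\ref{thm:qsvt}) for rectangular blocks in arbitrary bases, treating both parities together. Each phase gate is a linear combination of the identity and a projector. After expanding, every term of the circuit collapses to a monomial $\cdots\ma\ma^\dagger\ma$ in the encoded block $\ma$. So the circuit applies \emph{some} polynomial which does not depend on the unitary, and the $2\times2$ case tells us which one.

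The proof in \cite{GSLW18} constructs invariant subspaces of dimension at most two. The proof in \cite{TT23} establishes the cosine-sine decomposition, evaluates the circuit on three types of blocks, and changes basis. Closest to ours is the proof of Kiumi, Tanaka, and Suzuki \cite[Theorem 1]{KTS24}, which already avoids decompositions. It uses the block unitarity relations to derive a recurrence for a pair of polynomials, obtains the odd case from the even one, and matches the result with the scalar polynomials. That calculation determines all four blocks of the circuit. The lifting theorem concerns only one block, and for that block we show that the calculation can be skipped. Reducing words to alternating ones is a standard device in the theory of two projections (see \cite{Hal69,BS10} for that theory), and reduced words in two reflections appear in recent work on signal processing \cite{FR26}. We claim no novelty for the device, only for the short route it gives to the theorem.

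\paragraph{Bounded approximations via averaging.}
In Section~\ref{sec:mean}, we prove the bounded approximation theorem (Theorem~\ref{thm:ellipse}) under the hypotheses of \cite{TT23}, with an explicit constant and without the additive $\log\frac b\delta$ in the logarithm. The proof in \cite{TT23} truncates a Chebyshev series, multiplies by a threshold built from the error function, and truncates again. Most of the work goes into showing that the threshold defeats the growth of the first truncation in the complex plane. The earlier construction \cite[Corollary 66]{GSLW18} passes through Taylor and Fourier series and needs a summability hypothesis on the Taylor coefficients. We instead write down the polynomial as one integral,
\[
q(x)=\int_\Omega f(z)\,K(z-x)\dd A(z),
\]
where $\Omega$ is a thin complex neighborhood of the region of interest and $K\ge0$ is a polynomial in $|z|^2$. There is no growth to defeat. The same argument works for any bounded set of reals near which $f$ is analytic and bounded (Theorem~\ref{thm:set}). In Section~\ref{ssec:lower}, we show that the degree is optimal for $f\equiv1$ when $b\ge2$, $\delta\le\frac14$ and $\eps\le\frac1{16}$.

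The ingredients here are classical. Our kernel is a generalized Jackson kernel \cite[Chapter 7]{DL93}, and radial polynomial kernels in several variables were used by Newman and Shapiro \cite{NS64} and by Kounchev \cite{Kou10}. That radial averaging reproduces analytic functions is familiar from the proof of Mergelyan's theorem \cite[Chapter 20]{Rud87}. Exponentially accurate approximation of piecewise analytic functions by means of rapidly decreasing polynomials is studied in \cite{ST89,MP09}. We have not seen these ingredients combined to prove the bounded approximation theorem.

\subsection{Notation}

We write matrices in bold, $\dagger$ for the conjugate transpose, $\ii=\sqrt{-1}$, and $\sz=\operatorname{diag}(1,-1)$. Products $\prod_{j=1}^n$ run from left to right. For a set $S$, $\norm f_S$ is the supremum of $|f|$ on $S$. The open disk in $\C$ with center $x$ and radius $h$ is $D(x,h)$, and $\mathrm{d}A$ is area measure. Polynomials may have complex coefficients, and all constants in $O(\cdot)$ are absolute.

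\section{QSVT and cancellation}\label{sec:words}

\begin{quotation}
\textit{\ldots we think basis-free, we write basis-free, but when the chips are down we close the office door and compute with matrices like fury.}\hfill---Kaplansky, \cite{Kap91}
\end{quotation}

\subsection{Cancellation in alternating words}

We start with the one algebraic fact that we need.

\begin{definition}[Block encoding]\label{def:block}
Let $\mmu\in\C^{d\times d}$ be unitary, and let $\mb_\LL\in\C^{d\times r}$ and $\mb_\RR\in\C^{d\times c}$ have orthonormal columns. We call $\mmu$ a block encoding of $\ma=\mb_\LL^\dagger\mmu\mb_\RR$, and write $\mpi_\LL=\mb_\LL\mb_\LL^\dagger$ and $\mpi_\RR=\mb_\RR\mb_\RR^\dagger$.
\end{definition}

Let $\ma^{[k]}=\cdots\ma\ma^\dagger\ma$ be the alternating product of $k$ factors ending in $\ma$, with $\ma^{[0]}$ the $c\times c$ identity. Given a length $n\ge0$, we label the positions $0\le j\le n$ alternately, starting from the right:
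\begin{equation}\label{eq:labels}
(\mmu_j,\mb_j,\mpi_j)=
\begin{cases}
(\mmu,\ \mb_\RR,\ \mpi_\RR)&\text{if $n-j$ is even},\\
(\mmu^\dagger,\ \mb_\LL,\ \mpi_\LL)&\text{if $n-j$ is odd}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:cancel}
Choose $\mx_j\in\{\id,\mpi_j\}$ for each $0\le j\le n$. Then
\[
\mb_0^\dagger\,\mx_0\mmu_1\mx_1\cdots\mmu_n\mx_n\,\mb_n=\ma^{[k]}
\]
for some $k\equiv n\pmod 2$ that depends only on the pattern of choices, and not on the block encoding.
\end{lemma}

\begin{proof}
Suppose we chose $\mx_j=\id$ for some $0<j<n$, and take the first such $j$. Since $\mmu_j\mmu_{j+1}=\id$,
\[
\mx_{j-1}\mmu_j\mx_j\mmu_{j+1}\mx_{j+1}=\mx_{j-1}\mx_{j+1}.
\]
As $\mpi_{j-1}=\mpi_{j+1}$, the right-hand side is $\id$ if both choices were $\id$, and is $\mpi_{j+1}$ otherwise. We now have a word of the same form with $n-2$ in place of $n$, whose pattern is determined by the old pattern.

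Repeat until the word has some length $k$ and every interior letter is $\mx_j=\mb_j\mb_j^\dagger$. The end letters are absorbed by $\mb_0^\dagger$ and $\mb_k$, so the word equals $\prod_{j=1}^k(\mb_{j-1}^\dagger\mmu_j\mb_j)=\ma^{[k]}$. For $k=0$ it equals $\mb_\RR^\dagger\mb_\RR=\ma^{[0]}$.
\end{proof}

\subsection{QSVT and quantum signal processing}

We next recall the scalar circuit, its matrix version, and the target of the transformation.

\begin{definition}[Quantum signal processing]
For $\Phi=(\phi_0,\dots,\phi_n)\in\R^{n+1}$ and $x\in[-1,1]$, let
\[
\qsp(\Phi,x)=e^{\ii\phi_0\sz}\prod_{j=1}^n\mr(x)\,e^{\ii\phi_j\sz},
\qquad
\mr(x)=\begin{pmatrix}x&\sqrt{1-x^2}\\ \sqrt{1-x^2}&-x\end{pmatrix}.
\]
We say that $\Phi$ implements a polynomial $p$ if the top-left entry of $\qsp(\Phi,x)$ is $p(x)$ for all $x\in[-1,1]$.
\end{definition}

\begin{definition}[Phased alternating sequence]
With the labels \eqref{eq:labels}, let\footnote{This is \cite[Definition 7]{TT23}. For even $n$, the leftmost projector is printed there as $\mpi_\LL$. It should be $\mpi_\RR$, as in \cite[Definition 15]{GSLW18} and as the proof in \cite{TT23} requires.}
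\[
\mmu_\Phi=e^{\ii\phi_0(2\mpi_0-\id)}\prod_{j=1}^n\mmu_j\,e^{\ii\phi_j(2\mpi_j-\id)}.
\]
\end{definition}

\begin{definition}[Singular value transformation]
For an even or odd polynomial $p(x)=\sum_kp_kx^k$, let $p^\sv(\ma)=\sum_kp_k\ma^{[k]}$, summing over the $k$ with the parity of $p$.
\end{definition}

This is the usual notion. If $\ma=\sum_i\sigma_iu_iv_i^\dagger$ is a singular value decomposition, then $\ma^{[k]}=\sum_i\sigma_i^ku_iv_i^\dagger$ for odd $k$. For even $k$ it is $\sum_{i=1}^c\sigma_i^kv_iv_i^\dagger$, after padding the $\sigma_i$ with zeros.

\begin{theorem}[{\cite[Theorem 17]{GSLW18}, \cite[Theorem 10]{TT23}}]\label{thm:qsvt}
Let $\mmu$ be a block encoding of $\ma$, and let $\Phi\in\R^{n+1}$ implement $p\in\C[x]$. Then $p$ has the parity of $n$, and $\mmu_\Phi$ is a block encoding of $p^\sv(\ma)$:
\begin{equation}\label{eq:qsvt}
p^\sv(\ma)=
\begin{cases}
\mb_\LL^\dagger\mmu_\Phi\mb_\RR&\text{if $n$ is odd},\\
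\mb_\RR^\dagger\mmu_\Phi\mb_\RR&\text{if $n$ is even}.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
The theorem is also stated in terms of $\widetilde\ma=\mpi_\LL\mmu\mpi_\RR=\mb_\LL\ma\mb_\RR^\dagger$, as
\[
\mpi_\LL\mmu_\Phi\mpi_\RR=p^\sv(\widetilde\ma)\quad(n\text{ odd}),\qquad
\mpi_\RR\mmu_\Phi\mpi_\RR=\mpi_\RR\,p^\sv(\widetilde\ma)\,\mpi_\RR\quad(n\text{ even}).
\]
To get this form, multiply \eqref{eq:qsvt} by $\mb_0$ on the left and $\mb_\RR^\dagger$ on the right. For $k\equiv n\pmod2$, the matrix $\mb_0\ma^{[k]}\mb_\RR^\dagger$ equals $\widetilde\ma^{[k]}$ if $k\ge1$, and $\mpi_\RR$ if $k=0$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:qsvt}}

\begin{proof}
Every projector $\mpi$ satisfies
\[
e^{\ii\phi(2\mpi-\id)}=e^{-\ii\phi}\,\id+(e^{\ii\phi}-e^{-\ii\phi})\,\mpi.
\]
Substituting this for each phase gate writes $\mb_0^\dagger\mmu_\Phi\mb_n$ as a linear combination of the words in Lemma~\ref{lem:cancel}, with coefficients that depend only on $\Phi$. By the lemma, there is a polynomial $g$ with the parity of $n$, depending only on $\Phi$, such that
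\[
\mb_0^\dagger\mmu_\Phi\mb_n=g^\sv(\ma)\qquad\text{for \emph{every} block encoding.}
\]
To identify $g$, take $\mmu=\mr(x)=\mr(x)^\dagger$ and $\mb_\LL=\mb_\RR=\binom10$. Then $\ma=x$ and $\mmu_\Phi=\qsp(\Phi,x)$, so the identity reads $p(x)=g(x)$. This holds for all $x\in[-1,1]$, so $g=p$.
\end{proof}

\section{QSVT and the mean value property}\label{sec:mean}

\begin{quotation}
\textit{\ldots the shortest and best way between two truths of the real domain often passes through the imaginary one.}\hfill---Hadamard, \cite{Had45}
\end{quotation}

\subsection{Radial polynomial kernels}

Averaging against a probability density preserves upper bounds. On the real line this usually costs accuracy, since the variance of the density biases the answer even for $f(x)=x^2$. In the plane, a radial density has no such bias: if $f$ is analytic on $D(x,h)$, the mean value property says that
\begin{equation}\label{eq:mvp}
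\frac1{2\pi}\int_0^{2\pi}f(x+te^{\ii\theta})\dd\theta=f(x)\qquad\text{for }0\le t<h.
\end{equation}
So we only need a radial polynomial density with little mass away from the origin. We build it from the Chebyshev polynomial $T_m$, defined by $T_m(\cos\theta)=\cos m\theta$. For odd $m$, this polynomial is odd and $|T_m(\sin\theta)|=|\sin m\theta|$.

\begin{lemma}\label{lem:kernel}
Let $0<h<R$ and $\eta\in(0,1)$. There is a real polynomial $P$ of degree $O(\frac Rh\log\frac2\eta)$ such that $K(z)=P(|z|^2)$ is nonnegative and
\[
\int_{|z|<R}K\dd A=1,\qquad\int_{h\le|z|<R}K\dd A\le\eta.
\]
\end{lemma}

\begin{proof}
Put $\gamma=h/R$. Let $m$ be the least odd integer with $m\ge4/\gamma$, let $k=2+\lceil\log_4\frac1\eta\rceil$, and set
\[
J(t)=\Big(\frac{T_m(t)}t\Big)^{2k}.
\]
This is a nonnegative even polynomial of degree $2k(m-1)=O(\frac1\gamma\log\frac2\eta)$. On $(0,1]$ we have $J(t)\le t^{-2k}$. For $0<t\le\frac1m$, the angle $\theta=\arcsin t$ lies in $[t,\frac\pi2t]$, so $m\theta\le\frac\pi2$ and $|T_m(t)|=\sin m\theta\ge\frac2\pi m\theta\ge\frac{mt}2$. Therefore
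\[
\int_\gamma^1J(t)\,t\dd t\le\frac{\gamma^{2-2k}}2,
\qquad
\int_0^1J(t)\,t\dd t\ge\Big(\frac m2\Big)^{2k}\frac1{2m^2}=\frac18\Big(\frac m2\Big)^{2k-2}.
\]
The ratio of the first integral to the second is at most $4(\frac2{m\gamma})^{2k-2}\le4^{2-k}\le\eta$. By polar coordinates, we may take $K(z)$ to be $J(|z|/R)$, normalized to have integral $1$ on $D(0,R)$.
\end{proof}

\subsection{Bounded approximations via averaging}

For $\rho>1$, the Bernstein ellipse $E_\rho=\{\frac12(w+w^{-1}):|w|=\rho\}$ has foci $\pm1$ and major axis $\rho+\rho^{-1}$. Its interior is thus the set where $|z-1|+|z+1|<\rho+\rho^{-1}$.

\begin{theorem}[{Strengthening of \cite[Theorem 21]{TT23}}]\label{thm:ellipse}
Let $\alpha>0$, and let $f$ be analytic with $|f|\le M$ in the interior of $E_{1+\alpha}$. Let $0<\delta<\frac12\min(1,\alpha^2)$, $\eps\in(0,1)$, and $b>1$. Then some polynomial $q$ of degree $O(\frac b\delta\log\frac2\eps)$ satisfies
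\begin{align*}
|f(x)-q(x)|&\le M\eps&&\text{for }x\in[-1,1],\\
|q(x)|&\le M&&\text{for }x\in[-(1+\delta),1+\delta],\\
|q(x)|&\le M\eps&&\text{for real $x$ with }1+\delta\le|x|\le b.
\end{align*}
If $f$ is even or odd, then $q$ has the same parity.
\end{theorem}

\begin{remark}
In \cite{TT23}, the hypothesis is $\delta<\frac1C\min(1,\alpha^2)$ for a sufficiently large constant $C$, and the degree is $O(\frac b\delta\log\frac b{\delta\eps})$. Since $\frac b\delta>2$, Theorem~\ref{thm:ellipse} contains that statement, with $C=2$. Remark 22 of \cite{TT23} attributes the larger logarithm to dropping the Taylor coefficient hypothesis of \cite[Corollary 66]{GSLW18}. Theorem~\ref{thm:ellipse} shows that the hypothesis can be dropped at no cost in degree. Like the original, it is an existence statement, and we do not analyze the cost of computing $q$.
\end{remark}

The shape of the ellipse plays no role in our proof, which gives the following more flexible statement. Both theorems are proved in Section~\ref{ssec:proof}.

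\begin{theorem}\label{thm:set}
Let $0<h\le b$ and $\eps\in(0,1)$, and let $S\subset[-b,b]$ be nonempty. Let $f$ be analytic with $|f|\le M$ on $\Omega=\{z\in\C:\dist(z,S)<h\}$. Then some polynomial $q$ of degree $O(\frac bh\log\frac2\eps)$ satisfies
\begin{itemize}
\item[\textup{(a)}] $|f(x)-q(x)|\le M\eps$ for $x\in S$;
\item[\textup{(b)}] $|q(x)|\le M$ for $x\in[-b,b]$;
\item[\textup{(c)}] $|q(x)|\le M\eps$ for $x\in[-b,b]$ with $\dist(x,S)\ge2h$.
\end{itemize}
If $S=-S$ and $f$ is even or odd on $\Omega$, then $q$ has the same parity.
\end{theorem}

Since $\Omega$ need not be connected, the theorem applies directly to piecewise analytic functions. If $f$ is real on $S$, we can also take the real part of each coefficient of $q$ without losing any conclusion. We give three examples. The first recovers the standard sign approximation \cite[Lemma 25]{GSLW18}, and the other two improve the logarithms in \cite[Corollaries 23 and 26]{TT23}.

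\begin{corollary}
Let $\delta,\eps\in(0,1)$, $\beta\ge1$, and $a>0$. There are real polynomials $q$ of each of the following kinds.
\begin{enumerate}
\item Odd, of degree $O(\frac1\delta\log\frac2\eps)$, with $\norm q_{[-1,1]}\le1$ and $\norm{q-1}_{[\delta,1]}\le\eps$.
\item Of degree $O(\beta\log\frac2\eps)$, with $\norm q_{[-1,1]}\le e$ and $\norm{q-e^{\beta x}}_{[-1,0]}\le\eps$.
\item Of either prescribed parity and degree $O(\frac{\max(1,a)}\delta\log\frac2\eps)$, with $\norm q_{[-1,1]}\le2$ and $\norm{q-(\delta/x)^a}_{[\delta,1]}\le\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:set} with $b=1$ and $\eps/M$ in place of $\eps$, as follows.
\begin{enumerate}
\item Take $S=[-1,-\delta]\cup[\delta,1]$, $h=\delta$, $f(z)=\sgn(\operatorname{Re}z)$, and $M=1$.
\item Take $S=[-1,0]$, $h=1/\beta$, $f(z)=e^{\beta z}$, and $M=e$.
\item Take $S=[-1,-\delta]\cup[\delta,1]$ and $h=\delta/(2a')$, where $a'=\max(1,a)$. Let $f$ be the principal branch of $(\delta/z)^a$ for $\operatorname{Re}z>0$, extended by $f(-z)=\pm f(z)$. On $\Omega$, Bernoulli's inequality gives $|f|\le(1-\frac1{2a'})^{-a'}\le2$, so we take $M=2$.\qedhere
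\end{enumerate}
\end{proof}

\subsection{A matching lower bound}\label{ssec:lower}

We now show that the degree in Theorem~\ref{thm:ellipse} is already necessary for $f\equiv1$ and $M=1$, when $b\ge2$, $\delta\le\frac14$ and $\eps\le\frac1{16}$. This section is not used in the proofs of the theorems above. It relies on a Remez-type inequality.

\begin{fact}[\cite{Erd18}]\label{fact:remez}
Let $s\in(0,2\pi)$, and let $Q$ be an even trigonometric polynomial of degree at most $n$. If $|Q|\le1$ on $[-\pi,\pi]$ outside a set of measure at most $s$, then
\[
\norm Q_{[-\pi,\pi]}\le T_{2n}(\sec\tfrac s4)\le(\sec\tfrac s4+\tan\tfrac s4)^{2n}.
\]
\end{fact}

For $s\le1$ this bound is at most $e^{ns}$, because $\log(\sec u+\tan u)$ has derivative $\sec u\le2$ on $[0,\frac14]$.

\begin{proposition}
Let $b\ge2$, $0<\delta\le\frac14$, and $0<\eps\le\frac1{16}$. Suppose a polynomial $q$ of degree $N$ satisfies $|1-q(x)|\le\eps$ for $x\in[-1,1]$, and $|q(x)|\le\eps$ for real $x$ with $1+\delta\le|x|\le b$. Then $N\ge\frac b{16\delta}\log\frac1{8\eps}$.
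\end{proposition}

\begin{proof}
Taking real parts, we may assume that $q$ is real. Let $g=q(1-q)$. Then $|g|\le2\eps$ on $[-b,b]$ except where $1<|x|<1+\delta$. Also $g=\frac14$ somewhere in $(1,1+\delta)$, since $q$ crosses $\frac12$ there.

Consider $Q(\theta)=g(b\cos\theta)/(2\eps)$, an even trigonometric polynomial of degree at most $2N$. It has $|Q|\le1$ outside the four arcs where $1<|b\cos\theta|<1+\delta$. On these arcs $|\cos\theta|\le\frac58$, so $|\sin\theta|\ge\frac12$ and each arc has length at most $2\delta/b$. Fact~\ref{fact:remez} with $s=8\delta/b\le1$ gives $\frac1{8\eps}\le e^{16N\delta/b}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ellipse} and~\ref{thm:set}}\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Take $K(z)=P(|z|^2)$ from Lemma~\ref{lem:kernel} with $R=3b$ and $\eta=\eps/2$, and let $\tau\le\eps/2$ be its integral over $h\le|z|<3b$. For real $x$, define
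\[
q(x)=\int_\Omega f(z)\,K(z-x)\dd A(z).
\]
Since $K(z-x)=P\big((\operatorname{Re}z-x)^2+(\operatorname{Im}z)^2\big)$, this is a polynomial in $x$ of degree at most $2\deg P=O(\frac bh\log\frac2\eps)$. The substitution $z\mapsto-z$ proves the parity claim.

Fix $x\in[-b,b]$. Then $\Omega\subset D(x,3b)$, and on this disk $K(z-x)$ is a probability density. This proves (b). It also shows that the part of the integral over $\Omega\setminus D(x,h)$ has modulus at most $M\tau$.

If $\dist(x,S)\ge2h$, then $D(x,h)$ misses $\Omega$, so that part is the whole integral. This proves (c).

If $x\in S$, then $D(x,h)\subset\Omega$. As $K$ is radial, \eqref{eq:mvp} gives
\[
\int_{D(x,h)}f(z)\,K(z-x)\dd A(z)=(1-\tau)f(x).
\]
Hence $|f(x)-q(x)|\le2M\tau\le M\eps$, which proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ellipse}]
Let $\rho=1+\alpha$. If $\dist(z,[-1,1])<\delta/2$, then by the triangle inequality
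\[
|z-1|+|z+1|<2+\delta<2+\frac{\alpha^2}{1+\alpha}=\rho+\rho^{-1},
\]
so $z$ lies in the interior of $E_\rho$. Now apply Theorem~\ref{thm:set} with $S=[-1,1]$, $h=\delta/2$, and $2b$ in place of $b$. The interval $[-2b,2b]$ contains both $[-b,b]$ and $[-(1+\delta),1+\delta]$, so (a), (b), and (c) give the three bounds. Parity carries over as well.
\end{proof}

\end{document}
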